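\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ul}{\underline}

\title{A Short Proof of the Convergence Theorem\\ for the Generative-PLS model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial Least Squares (PLS) extracts pairs of directions of maximal covariance from two blocks of variables. Grazian, Jin and Lafaye de Micheaux proposed a generative model for this procedure. Their main theorem states that the estimated weights converge in every moment and that the mean squared errors of the estimated latent variables have explicit limits. This paper proves the theorem from the law of large numbers, one application of the Cauchy--Schwarz inequality and a truncation. No argmax theorem, matrix perturbation theorem or singular value decomposition of the data is used. The noise covariances are arbitrary, only second moments are required, and the weights are also shown to converge almost surely.
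\end{abstract}

\section{Introduction}

We give an elementary proof of the convergence theorem for the \textit{Generative (symmetric) PLS-SVD model} of Grazian, Jin and Lafaye de Micheaux \cite[Theorem~1]{GJL}. In this model, two observed vectors $X\in\mathbb{R}^p$ and $Y\in\mathbb{R}^q$ are noisy linear images of latent vectors $\xi,\omega\in\mathbb{R}^H$. The theorem says that PLS recovers the loading vectors as the sample grows, and recovers each latent variable up to the noise lying along its loading.

Models of this kind come from probabilistic PLS. El Bouhaddani et al.\ \cite{Bou} proved identifiability under isotropic Gaussian noise, and \'Eti\'evant and Viallon \cite{EV} allowed general noise covariances. Both read the loadings off the population cross-covariance matrix, as we do. Hu and Wang \cite{HW} recently studied the asymptotics of a likelihood-based estimator, which differs from the PLS estimator considered here.

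There are two existing routes to the convergence of the PLS weights. The first is M-estimation, which is used in \cite{GJL}, the only proof of the whole theorem known to us. It establishes uniform convergence of the objective through \cite{Newey} and applies the argmax theorem \cite[Theorem~5.7]{vdV}. It then needs three auxiliary lemmas on a population version of the algorithm, and bounds on the errors in the deflated data matrices. The second route is to identify the weights with sample singular vectors \cite{LLS} and quote a perturbation theorem \cite{Wedin,YWS}. The work then lies in the quoted theorem; the proof in \cite{YWS}, for example, passes through Gram matrices and eigenvalue perturbation inequalities. The signs of the left and right vectors must still be matched, and the latent variables must still be treated.

In this paper, we compare the fitted pair of weights with a single competitor, the true pair. A one-line inequality then forces the \emph{product} of the two cosines between fitted and true weights to tend to one, which settles both weights and their relative sign together. The latent variables are handled with the undeflated data, so no error has to be carried from one step to the next.

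The ingredients have precedents. Inequality \eqref{eq:key} is a rank-one curvature inequality, of the kind given by Vu and Lei \cite[Lemma~4.2]{VL} for symmetric matrices and by Gao, Ma and Zhou \cite{GMZ} for rectangular ones. Combining curvature with optimality is the variational approach to eigenvector perturbation of \cite[Corollary~4.1]{VL}; see also \cite{RH}. The deflation identities appear in \cite{LLS}, and the truncation is the usual uniform integrability argument. Our contribution is to reduce the whole theorem to these few lines, all of which are proved below.

Section~\ref{sec:pls} states the model and the estimator and proves the theorem. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} examines the possible readings of one constraint in \cite{GJL}; the proof of the theorem does not depend on it.

\section{Partial Least Squares}\label{sec:pls}

\subsection{Model Definition}

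The dimensions $p$, $q$ and $H\le\min(p,q)$ are fixed. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

\begin{definition}[The Generative PLS-SVD model]\label{def:model}
Let $W=(w_1,\ldots,w_H):p\times H$ and $V=(v_1,\ldots,v_H):q\times H$ have orthonormal columns, and let $B=\operatorname{diag}(b_1,\ldots,b_H)$. The model is
\[
X=W\xi+e,\qquad Y=V\omega+f,\qquad \omega=B\xi+\epsilon,
\]
where $\xi,\epsilon,e,f$ are centred with finite second moments, $\operatorname{Var}(\xi)=\operatorname{diag}(s_1^2,\ldots,s_H^2)$, and the vectors $\xi$, $e$ and $V\epsilon+f$ are pairwise uncorrelated. The numbers $d_h=b_hs_h^2$ satisfy
\[
d_1>\cdots>d_H>d_{H+1}:=0 .
\]
The matrices $\Sigma_X=\operatorname{Var}(e)$ and $\Sigma_{\widetilde Y}=\operatorname{Var}(f)$ are unrestricted.
\end{definition}

In \cite{GJL}, the vectors $X$, $Y$, $e$, $f$ and $V\epsilon+f$ are called $X_0$, $\widetilde Y_0$, $X_H$, $\widetilde Y_H$ and $Y_H$, and true values carry a $\bullet$. There $b_h$ is a ratio of positive scales, so $d_H>0$. Definition~\ref{def:model} thus contains the model of \cite{GJL} under each of its noise assumptions (a), (b) and (c).

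\subsection{Model Properties and Parameter Estimation}

Put $C_h=\sum_{k=h}^Hd_kw_kv_k^\top$. Since $Y=VB\xi+(V\epsilon+f)$, we have
\begin{equation}\label{eq:cov}
\E[XY^\top]=W\operatorname{Var}(\xi)BV^\top=C_1 .
\end{equation}

Let $(X^{(i)},Y^{(i)})_{i\ge1}$ be independent draws from the model. An underline means that the first $n$ draws are stacked as rows, as in $\ul X:n\times p$ and $\ul\xi_h:n\times1$. Start from $\hat{\ul X}_0=\ul X$ and $\hat{\ul Y}_0=\ul Y$. For $h=1,\ldots,H$, set $A_h=n^{-1}\hat{\ul X}_{h-1}^\top\hat{\ul Y}_{h-1}$, and let $(\hat u_h,\hat v_h)$ maximise the empirical covariance $u^\top A_hv$ subject to
\begin{itemize}
\item[(C1)] $\|u\|=\|v\|=1$,
\item[(C2)] $u^\top\hat u_\ell=v^\top\hat v_\ell=0$ for $\ell<h$.
\end{itemize}
The estimated latent variables and the deflated matrices are
\begin{equation}\label{eq:defl}
\hat\xi_h=\hat{\ul X}_{h-1}\hat u_h,\quad
\hat\omega_h=\hat{\ul Y}_{h-1}\hat v_h,\quad
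\hat{\ul X}_h=\hat{\ul X}_{h-1}-\hat\xi_h\hat u_h^\top,\quad
\hat{\ul Y}_h=\hat{\ul Y}_{h-1}-\hat\omega_h\hat v_h^\top .
\end{equation}

The statement in \cite{GJL} relies on two conventions, which we make explicit.

\begin{remark}[Sign]
If $(\hat u_h,\hat v_h)$ is a maximiser, so is $(-\hat u_h,-\hat v_h)$, with the same deflated matrices. Convergence therefore requires a choice of sign. We take $\hat u_h^\top w_h\ge0$, which is how the error is measured in \cite[Simulation~1]{GJL}. No separate choice is made for $\hat v_h$.

One can instead make the coordinate of $\hat u_h$ of largest magnitude positive, as \cite{GJL} does for $w_h$. This rule distinguishes $w_h$ from $-w_h$ when all coordinates of $w_h$ of largest magnitude are positive. In that case, the almost sure convergence below shows that the two choices agree for all large $n$, and the rest of the proof applies to either.
\end{remark}

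\begin{remark}[The third constraint]
A further condition (C3) in \cite{GJL} asks that the covariance of the new latent variable with each earlier one be ``minimal''. The proof there treats (C3) as a condition that does not lower the maximum. We allow \emph{every} maximiser under (C1) and (C2), and hence any that (C3) selects. If (C3) is instead given priority over the maximisation, the theorem is false (Example~\ref{ex}). Proposition~\ref{prop} shows that our argument covers every reading of the constraints under which the theorem is true.
\end{remark}

\subsection{Theoretical Results}

\begin{theorem}[{\cite[Theorem~1]{GJL}}]\label{thm}
Under Definition~\ref{def:model}, let $(\hat u_h,\hat v_h)$, $h=1,\ldots,H$, be any measurable choice of maximisers, signed so that $\hat u_h^\top w_h\ge0$. For each $h$, as $n\to\infty$:
\begin{itemize}
\item[(1)] $\E\|\hat u_h-w_h\|^r\to0$ for all $r>0$;
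\item[(2)] $n^{-1}\E\|\hat\xi_h-\ul\xi_h\|^2\to w_h^\top\Sigma_Xw_h$;
\item[(3)] $\E\|\hat v_h-v_h\|^r\to0$ for all $r>0$, and $n^{-1}\E\|\hat\omega_h-\ul\omega_h\|^2\to v_h^\top\Sigma_{\widetilde Y}v_h$.
\end{itemize}
In addition, $(\hat u_h,\hat v_h)\to(w_h,v_h)$ almost surely.
\end{theorem}

\begin{proof}
\textbf{Step 1: the deflation.} By (C1) and (C2), the matrices $P_h=I_p-\sum_{\ell<h}\hat u_\ell\hat u_\ell^\top$ and $Q_h=I_q-\sum_{\ell<h}\hat v_\ell\hat v_\ell^\top$ are orthogonal projections, and \eqref{eq:defl} gives $\hat{\ul X}_{h-1}=\ul XP_h$ and $\hat{\ul Y}_{h-1}=\ul YQ_h$. Hence
\begin{equation}\label{eq:proj}
A_h=P_hA_1Q_h,\qquad \hat\xi_h=\ul X\hat u_h,\qquad \hat\omega_h=\ul Y\hat v_h .
\end{equation}
The vectors $P_hw_h$ and $Q_hv_h$ satisfy (C2) and have norm at most one. The maximum $\hat u_h^\top A_h\hat v_h$ is non-negative, because $u$ can be replaced by $-u$. By homogeneity,
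\begin{equation}\label{eq:opt}
w_h^\top A_hv_h=(P_hw_h)^\top A_h(Q_hv_h)\le\hat u_h^\top A_h\hat v_h .
\end{equation}

\textbf{Step 2: the weights.} For unit vectors $u$ and $v$, put $c_k=(u^\top w_k)(v^\top v_k)$. Orthonormality and the Cauchy--Schwarz inequality give $\sum_k|c_k|\le1$, so
\begin{equation}\label{eq:key}
u^\top C_hv=(d_h-d_{h+1})c_h+\Big(d_{h+1}c_h+\sum_{k>h}d_kc_k\Big)\le(d_h-d_{h+1})c_h+d_{h+1}.
\end{equation}
By \eqref{eq:cov} and the strong law of large numbers, $A_1\to C_1$ almost surely. Fix an outcome where this holds, and assume inductively that $(\hat u_\ell,\hat v_\ell)\to(w_\ell,v_\ell)$ for all $\ell<h$. Then $A_h=P_hA_1Q_h\to C_h$. Applying \eqref{eq:opt} with $w_h^\top C_hv_h=d_h$, and then \eqref{eq:key}, we get
\begin{equation}\label{eq:chain}
d_h-2\|A_h-C_h\|\le\hat u_h^\top C_h\hat v_h\le(d_h-d_{h+1})(\hat u_h^\top w_h)(\hat v_h^\top v_h)+d_{h+1}.
\end{equation}
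The two cosines $\hat u_h^\top w_h$ and $\hat v_h^\top v_h$ lie in $[0,1]$ and $[-1,1]$. Since $d_h>d_{h+1}$, their product tends to one, and hence so does each of them. Thus $(\hat u_h,\hat v_h)\to(w_h,v_h)$, which completes the induction. The errors have norm at most $2$, so all their moments tend to zero by bounded convergence.

\textbf{Step 3: the latent variables.} Put $\delta=\hat u_h-w_h$. Since $\ul Xw_h=\ul\xi_h+\ul e\,w_h$, equation \eqref{eq:proj} gives
\[
\hat\xi_h-\ul\xi_h=\ul e\,w_h+\ul X\delta,\qquad\text{where}\qquad n^{-1}\E\|\ul e\,w_h\|^2=w_h^\top\Sigma_Xw_h .
\]
Split the rows of $\ul X$ according to whether $\|X^{(i)}\|\le M$. As $\|\delta\|\le2$,
\[
n^{-1}\E\|\ul X\delta\|^2\le M^2\,\E\|\delta\|^2+4\,\E\big[\|X\|^2\mathbf 1\{\|X\|>M\}\big].
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that the left side tends to zero. The triangle inequality for the norm $(n^{-1}\E\|\cdot\|^2)^{1/2}$ now gives (2). The same argument applied to $\hat\omega_h-\ul\omega_h=\ul f\,v_h+\ul Y(\hat v_h-v_h)$ completes (3).
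\end{proof}

The regression version, \cite[Lemma~2]{GJL}, follows at once. The observed pair in the Generative PLS-R model also satisfies Definition~\ref{def:model}, and the algorithm differs only in the deflation of the responses.

\begin{lemma}
Replace the last equation of \eqref{eq:defl} by $\hat{\ul Y}_h=\hat{\ul Y}_{h-1}-\hat b_h\hat\xi_h\hat v_h^\top$, for any scalars $\hat b_h$. The conclusions of Theorem~\ref{thm} on $\hat u_h$, $\hat v_h$ and $\hat\xi_h$ remain valid.
\end{lemma}

\begin{proof}
Under either deflation, $\hat{\ul Y}_{h-1}v=\ul Yv$ whenever $v$ satisfies (C2). The two objectives therefore agree on the feasible set, and they give the same maximisers and the same $\hat\xi_h$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for Generative-PLS follows from the cross-covariance identity \eqref{eq:cov} and the inequality \eqref{eq:key}. The noise covariances play no part in the convergence of the weights. They enter only through the terms $\ul e\,w_h$ and $\ul f\,v_h$, which account for the whole limiting error of the latent variables. Like the original theorem, the argument concerns fixed dimensions; for PLS-SVD when $p$ and $q$ grow with $n$, see \cite{MZ,LC}.

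\appendix
\section{Further theoretical results and Proofs}\label{app}

However (C2) and (C3) are read, the algorithm returns unit vectors. The conclusions of Theorem~\ref{thm} hold exactly when those vectors nearly maximise the objective, in the sense familiar from \cite[Chapter~5]{vdV}.

\begin{prop}\label{prop}
Under Definition~\ref{def:model}, run \eqref{eq:defl} with arbitrary random unit vectors $\hat u_h,\hat v_h$ such that $\hat u_h^\top w_h\ge0$. Let $\eta_h=\|A_h\|-\hat u_h^\top A_h\hat v_h$ be the shortfall from the maximum under (C1) alone. Then (1)--(3) hold for all $h$ if and only if $\eta_h\to0$ in probability for all $h$.
\end{prop}

\begin{proof}
All limits here are in probability. Redefine $P_h=(I_p-\hat u_1\hat u_1^\top)\cdots(I_p-\hat u_{h-1}\hat u_{h-1}^\top)$, and $Q_h$ likewise. Then $\hat{\ul X}_{h-1}=\ul XP_h$, $\hat{\ul Y}_{h-1}=\ul YQ_h$ and $A_h=P_h^\top A_1Q_h$. Hence $A_h\to C_h$ whenever the first $h-1$ pairs converge to their true values.

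Suppose that every $\eta_h\to0$. Since $w_h^\top A_hv_h\le\hat u_h^\top A_h\hat v_h+\eta_h$, inequality \eqref{eq:chain} holds with $\eta_h$ subtracted from its left side. The induction of Step~2 gives $(\hat u_h,\hat v_h)\to(w_h,v_h)$, and boundedness gives convergence of all moments. Step~3 applies with $\delta=P_h\hat u_h-w_h$, which has norm at most $2$ and tends to zero, and similarly with $Q_h\hat v_h-v_h$.

Conversely, (1) and (3) give $A_h\to C_h$ and $\hat u_h^\top A_h\hat v_h\to w_h^\top C_hv_h=d_h$. By \eqref{eq:key}, $\|C_h\|=d_h$, so $\eta_h\to0$.
\end{proof}

\begin{example}[(C3) cannot take priority]\label{ex}
Take $p=q=3$ and $H=2$, let $w_h=v_h$ be the $h$th coordinate vector, and set $B=I_2$, $s_1=2$ and $s_2=1$. Let $e$ be Gaussian with $\Sigma_X=I_3+\mathbf 1\mathbf 1^\top$, where $\mathbf 1=(1,1,1)^\top$. This is allowed by assumption (c) of \cite{GJL}, and $\operatorname{Var}(X)w_1=(6,1,1)^\top$.

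Condition (C3) is empty at the first step, so $\hat u_1\to w_1$ almost surely. At the second step, the covariance in (C3) is $u^\top g_n$, where
\[
g_n=(I_3-\hat u_1\hat u_1^\top)S\hat u_1\longrightarrow(0,1,1)^\top\quad\text{almost surely}.
\]
Here $S$ is $n^{-1}\ul X^\top\ul X$ or $\operatorname{Var}(X)$, according to whether the empirical or the population covariance is meant. Among unit vectors orthogonal to $\hat u_1$, minimising $|u^\top g_n|$ forces $\hat u_2^\top g_n=0$, while minimising $u^\top g_n$ forces $|\hat u_2^\top g_n|=\|g_n\|\to\sqrt2$. But $|w_2^\top g_n|\to1$. In both cases $\hat u_2$ fails to converge to $w_2$, even up to sign.
\end{example}

\end{document}
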